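\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\title{Optimizing Gaussian Process Function Networks with\\ Private Controls from the Final Output Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function network computes an objective by passing the outputs of $K$ unknown functions along a directed acyclic graph. Methods for optimizing such networks observe every node, and their efficiency is commonly credited to these observations. We ask how much is lost when only the final output is seen. We study networks of bounded degree whose nodes have independent Mat\'ern-type Gaussian process priors of smoothness $\nu>2$, and in which every node has a decision variable of its own (two if it feeds several nodes). We prove that, at any depth, an $\epsilon$-optimal point can be found with probability $1-\epsilon$ from a number of exact evaluations of the final output that is polynomial in $K$ and $1/\epsilon$. The algorithm needs the variables to be listed in process order, but is given neither the graph nor the prior means. Gaussian noise multiplies the bound by a factor exponential in the depth, so it remains polynomial at logarithmic depth. This dependence on depth is sharp, up to the constant in the exponent, when the conditioning of the priors is allowed to grow polylogarithmically with $K$. The lower bound holds on trees that need only a constant number of evaluations if intermediate outputs are observed. Our bounds count evaluations, not computing time.
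\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the maximization of an objective $g$ computed by unknown functions $f_1,\ldots,f_K$, each of which receives some decision variables and the outputs of its parents in a directed acyclic graph. \citet{astudillo2021} introduced this model to Bayesian optimization (BO). They placed independent Gaussian process (GP) priors on the nodes, conditioned on the output of every node, and reported large gains over standard BO. They attributed the gains to the intermediate outputs, which let the optimizer work in the dimension of one node instead of the dimension $D$ of the whole decision vector.

Their method differs from standard BO in two ways: it has more data, and it has a better prior. Which of the two overcomes the dimension? The answer matters because intermediate outputs can be costly or impossible to measure. To separate the effects, we keep the network prior and hide every node except the last.

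As an example, take a production line with three stages, $y_1=f_1(x_1)$, $y_2=f_2(x_2,y_1)$ and $g=f_3(x_3,y_2)$. A poor value of $g$ does not say which stage is at fault. On a long line where all stages must be tuned at once, this suggests that a search over all combinations of settings is unavoidable. Suppose, however, that $x_2$ consists of a temperature $t$ and a pressure $p$. By the chain rule,
\begin{equation*}
\frac{\partial g/\partial t}{\partial g/\partial p}
=\frac{\partial_t f_2(x_2,y_1)}{\partial_p f_2(x_2,y_1)} .
\end{equation*}
Everything downstream cancels. The left side can be measured from the final output, and for fixed $x_2$ the right side is a function of the hidden yield $y_1$. This function is unknown, but it is random. If we record it at a few values of $x_2$, then two yields that are far apart do not give the same record. The second stage therefore acts as an uncalibrated sensor for the first.

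We turn this observation into a guarantee for global optimization. We assume bounded degree, Mat\'ern-type priors with $\nu>2$, and a private decision variable at each node (two at nodes with several children). Let $L$ be the depth of the network, and let $R$ bound the prior means and the conditioning of the kernels. Theorem~\ref{thm:upper} shows that
\begin{equation*}
(DR/\epsilon)^{C}\,\bigl(1+\sigma^2R^{CL}\bigr)
\end{equation*}
evaluations of $g$ alone, with Gaussian noise of variance $\sigma^2\ge0$, find an $\epsilon$-optimal point with probability $1-\epsilon$. The constant $C$ depends only on the degree and on $\nu$. Without noise, which is the setting of \citet{astudillo2021}, the bound is polynomial at every depth, although the Lipschitz constant of $g$ may be exponentially large. In this class, then, intermediate outputs save at most a polynomial factor.

With noise they can save much more. For $R$ at least polylogarithmic in $K$ and $L$ at least logarithmic, Theorem~\ref{thm:lower} gives trees in the same class that need $O(1+\sigma^2)$ evaluations with intermediate outputs and $\Omega(\min\{e^{cK},\sigma^2R^{L/4}\})$ without them. Together, the theorems answer our question for this class. The network prior is enough to remove the exponential dependence on dimension. The exponential loss that remains comes from the attenuation of a signal through depth.

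\section{Related Work}
\label{sec:related}

BO of function networks extends BO of composite functions \citep{astudillo2019}. Regret bounds have been proved by \citet{kusakawa2022}, \citet{sussex2023} and \citet{li2024}. These bounds use the intermediate outputs and contain factors exponential in the depth. \citet{li2024} show that such a factor is unavoidable in the worst case over reproducing kernel Hilbert space balls, even without noise. Our guarantee holds with high probability under the prior.

The work closest to our question is that of \citet{ye2026}, who also fix the prior and vary what is observed. For a composite function with a known outer map, they show that intermediate observations do not change the predictive distribution of the objective when that map is bijective, or is affine and the covariance is separable. They do not bound numbers of evaluations. In reinforcement learning, \citet{chen2025} compare outcome and per-step rewards and exhibit an exponential separation. There the states stay visible, whereas here they are hidden.

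Black-box optimization over a Mat\'ern ball needs order $\epsilon^{-D/\nu}$ evaluations \citep{bull2011}. The usual ways around this assume additivity \citep{kandasamy2015} or a low-dimensional linear embedding \citep{wang2016}. Compositional structure is known to remove the dimension from rates of regression in mean square \citep{schmidt2020,finocchio2023}, but a small mean squared error does not locate a maximum attained on a set of exponentially small volume. We know of no earlier polynomial bound for global optimization of a deep GP network from its final output.

Several of our tools have a history.
\begin{itemize}
\item The cancellation in a ratio of partial derivatives underlies the theory of separable functions of \citet{leontief1947}. That gradients can reveal hidden inputs is also familiar from privacy attacks \citep{zhu2019}.
\item A few generic measurements determine a low-dimensional state \citep{takens1981,sauer1991}. We prove a quantitative version by the covering argument behind Bulinskaya's lemma \citep[see][]{azais2009}. Identifying hidden states through experiments on their continuations goes back to automata learning \citep{angluin1987}.
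\item Rewarding unseen local patterns follows \citet{kearns1999} and \citet{brafman2002}.
\item Since the prior means are arbitrary and unknown, Theorem~\ref{thm:upper} is a smoothed analysis in the sense of \citet{spielman2004}. Proposition~\ref{prop:slack} plays the role of the gap estimates of \citet{beier2006}.
\end{itemize}

\section{Problem Setting}
\label{sec:problem}

We use the notation of \citet{astudillo2021}. Node $k$ has parents $J(k)\subset\{1,\ldots,k-1\}$ and reads the coordinates $I(k)$ of $x\in\X=[0,1]^D$. Its scalar output is
\begin{equation*}
h_k(x)=f_k\bigl(x_{I(k)},h_{J(k)}(x)\bigr).
\end{equation*}
Every coordinate is read by some node, and $K$ is the only node without children. The objective is $g=h_K$, and $g^*=\max_{\X}g$. The \emph{depth} $L$ is the largest number of nodes on a directed path. A coordinate is \emph{private} to a node if only that node reads it. Fix $d\ge2$, $\nu>2$ and $R\ge2$.

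\begin{assumption}
\label{a:degree}
Each node has $d_k=|I(k)|+|J(k)|\le d$ inputs and at most $d$ children.
\end{assumption}

\begin{assumption}
\label{a:private}
Each node has a private coordinate, and each node with two or more children has two. The coordinates are listed in process order: $i_k=\max I(k)$ is private to $k$, so is $i_k-1$ if $k$ has two or more children, and $i_1<\cdots<i_K$.
\end{assumption}

\begin{assumption}
\label{a:prior}
The functions $f_k=\mu_k+\xi_k$ are independent. The mean $\mu_k\in C^2(\R^{d_k})$ and its partial derivatives of order at most two are bounded by $R$. The process $\xi_k$ is a centered stationary GP whose spectral density satisfies
$R^{-1}\le S_k(\omega)(1+|\omega|^2)^{\nu+d_k/2}\le R$.
\end{assumption}

Whenever the private coordinates exist, process order is obtained by listing the coordinates node by node, with the private ones last. Serial lines and assembly trees with one private control per stage satisfy Assumption~\ref{a:private}. So do the graphs of the vaccine and Alpine2 examples of \citet{astudillo2021}. Assumption~\ref{a:prior} covers their Mat\'ern-$5/2$ priors with fixed hyperparameters. It also covers arbitrary nodes of bounded $C^2$ norm perturbed by GPs of amplitude $R^{-1/2}$. It excludes nodes that are known exactly. Note that $K\le D\le dK$.

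An evaluation at $x$ returns only $g(x)$, possibly with an error. \emph{Bounded errors} have size at most a given number and may depend on the network and on the past. \emph{Gaussian noise} is independent $N(0,\sigma^2)$. Errors affect what is observed and do not propagate through the network.

We call $x_{i_k}$ the \emph{control} of node $k$, and write the input of $f_k$ as $(z,w)$, where $z$ is the control. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Positive constants $c,C$ depend only on $d$ and $\nu$ and may change from line to line. The target accuracy is $\epsilon\in(0,1/2]$, and
\begin{equation*}
Q=DR/\epsilon .
\end{equation*}
For an integer $B$, let $U_k=[0,1]\times[-B,B]^{d_k-1}$. Let $\cE_0$ be the event that every $f_k$ and its partial derivatives of order at most two are bounded by $B$ on $U_k$. In \S\ref{app:prelim} we fix $B$ so that
\begin{equation}
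\label{eq:B}
100/\epsilon^2\le B\le Q^C,\qquad \prob(\cE_0^c)\le B^{-2}.
\end{equation}
On $\cE_0$ the input of node $k$ always lies in $U_k$, and there $f_k$ is Lipschitz for $\|\cdot\|$ with constant $\Lambda=dB$.

\section{Optimization without Intermediate Outputs}
\label{sec:method}

We first build sensors for the hidden nodes from evaluations of $g$ (\S\ref{sec:fingerprints}). We then give a search that uses the sensors without calibrating them, and without knowing which of them are meaningful (\S\ref{sec:search}). Finally, we show that this search comes within $\epsilon$ of the global optimum (\S\ref{sec:main}). Assumptions~\ref{a:degree}--\ref{a:prior} hold throughout. All tuning parameters depend only on $(D,L,d,\nu,R,\epsilon)$, and any upper bound on the depth, such as $D$, can serve as $L$.

\subsection{Fingerprints of Hidden States}
\label{sec:fingerprints}

Let $s=4d$, and call the elements of $Z=\{0,1/s,\ldots,(s-1)/s\}$ \emph{probes}. Fix a step $\delta\le1/s$, an integer $T$, and a finite set $\cN$ of unit vectors in $\R^2$. Given $i<j$ and $x_1,\ldots,x_{i-1}$, do the following for each $(z,z')\in Z^2$.
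\begin{enumerate}
\item Draw $T$ points $(x_1,\ldots,x_{i-1},z,0,\ldots,0,z',X_{j+1},\ldots,X_D)$, where $z'$ is in position $j$ and the $X$'s are independent and uniform on $[0,1]$.
\item At each point, estimate $(\partial_ig,\partial_jg)$ by forward differences with step $\delta$.
\item Take a unit vector orthogonal to the longest estimate, and round it to the nearest $e_{z,z'}\in\cN$.
\end{enumerate}
The list $F_{ij}=(e_{z,z'})_{z,z'\in Z}$ is a \emph{fingerprint}. It costs $3Ts^2$ evaluations.

Fix $\Delta\le1/s$ with $1/\Delta$ an integer. A \emph{transcript} is a sequence
\begin{equation*}
x_1,\ (F_{1j})_{j>1},\ x_2,\ (F_{2j})_{j>2},\ \ldots,\ x_D,\ y,
\end{equation*}
with $x_i\in\Delta\mathbb{Z}\cap[0,1]$, $F_{ij}\in\cN^{s^2}$ and $y\in\Delta\mathbb{Z}\cap[-B,B]$. Counting each fingerprint as one entry, it has at most $2D^2$ entries, each with at most $N=\max\{|\cN|^{s^2},2B/\Delta+1\}$ possible values. To \emph{generate} a transcript, we choose the $x_i$ one at a time, compute the fingerprints in the order shown, and let $y$ be the permitted value nearest to an observation of $g(x)$.

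For the analysis, define the \emph{signature} of node $k$ in a transcript to consist of $x_{I(k)}$ and one more entry. That entry is $F_{i_k,i_c}$ if $k$ has a single child $c$, is $F_{i_k-1,i_k}$ if $k$ has several children, and is $y$ if $k=K$. A collection of transcripts is \emph{sound} if $|y-g(x)|\le\Delta$ in each of them, and if any two with decisions $x,x'$ and the same signature at a node $k<K$ satisfy $|h_k(x)-h_k(x')|\le\Lambda\Delta$.

\begin{proposition}
\label{prop:sound}
For each $\Delta$ as above, one can choose $\delta$, $\cN$ and a tolerance $\zeta$, with
\begin{equation*}
|\cN|\le(Q/\Delta)^C,\qquad \zeta\ge(\Delta/Q)^CR^{-CL},
\end{equation*}
so that the following holds for all networks in an event $\cE_1\subset\cE_0$ of prior probability at least $1-\epsilon/4$. If at most $n$ transcripts are generated adaptively, with errors bounded by $\zeta$, then they are sound with probability at least $1-nDs^22^{-T}$.
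\end{proposition}

The proof is in \S\ref{app:sound}. Depth affects the accuracy needed to read a fingerprint, but not the number of possible fingerprints.

\subsection{Optimistic Search over Transcripts}
\label{sec:search}

The algorithm keeps an archive of transcripts. Let $r=(d+1)^2$. A transcript is \emph{familiar} if, for every set of at most $r$ positions, some archived transcript agrees with it at those positions. The archive defines a finite game of perfect information. The entries of a transcript are filled in order, the $x_i$ by the optimizer and all other entries by an opponent. The optimizer receives $y$ if the completed transcript is familiar, and $+\infty$ otherwise.

\begin{algorithm}[h]
\caption{Optimization from the final output}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Start with an empty archive.
\LOOP
\STATE Compute a maximin strategy for the optimizer in the game defined by the archive.
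\STATE Generate a transcript, choosing $x_1,\ldots,x_D$ by this strategy.
\STATE If it is familiar, return $\widehat x=x$. Otherwise add it to the archive.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Because each decision may respond to earlier fingerprints, a strategy can correct an error at one node before later nodes amplify it. This requires some room in each control. Let $\underline f_k(w)$ and $\overline f_k(w)$ be the minimum and maximum of $f_k(\cdot,w)$ over $[0,1]$. An \emph{$\eta$-plan} is a pair $(x^*,y^*)\in\X\times[-B,B]^K$ such that, for every $k$,
\begin{equation*}
\underline f_k(w_k^*)+\eta\le y_k^*\le\overline f_k(w_k^*)-\eta,
\qquad\text{where } w_k^*=\bigl(x^*_{I(k)\setminus\{i_k\}},\,y^*_{J(k)}\bigr).
\end{equation*}
Its \emph{value} is $y_K^*$. The next result is proved in \S\ref{app:search}.

\begin{proposition}
\label{prop:search}
Algorithm~\ref{alg:main} generates at most $(2D^2N+1)^r+1$ transcripts. If $\cE_0$ holds, these transcripts are sound, and $2\Lambda^3\Delta\le\eta$, then $g(\widehat x)\ge y_K^*-\eta$ for every $\eta$-plan $(x^*,y^*)$.
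\end{proposition}

\subsection{Polynomially Many Evaluations Suffice}
\label{sec:main}

For a fixed deep network, requiring slack at every node could lower the attainable value substantially. Under the prior, polynomially small slack costs little. We prove this in \S\ref{app:slack}.

\begin{proposition}
\label{prop:slack}
There is $\eta\in[Q^{-C},\epsilon/2]$, depending only on $(D,d,\nu,R,\epsilon)$, such that with prior probability at least $1-\epsilon/8$ some $\eta$-plan has value at least $g^*-\epsilon/2$.
\end{proposition}

The three propositions give our main result, proved in \S\ref{app:upper}. Probabilities are over the prior, the algorithm and the noise.

\begin{theorem}
\label{thm:upper}
There is $C=C(d,\nu)$ such that the following holds for every network and prior satisfying Assumptions~\ref{a:degree}--\ref{a:prior}, with $Q=DR/\epsilon$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main}, tuned using only $(D,L,d,\nu,R,\epsilon)$, makes at most $Q^C$ evaluations of $g$ and returns $\widehat x$ with
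\begin{equation*}
\prob\bigl(g(\widehat x)\ge g^*-\epsilon\bigr)\ge1-\epsilon .
\end{equation*}
This holds for exact evaluations and for errors bounded by $Q^{-C}R^{-CL}$.
\item[(b)] With Gaussian noise of known variance $\sigma^2$, the same guarantee is attained with at most $Q^C(1+\sigma^2R^{CL})$ evaluations of $g$.
\end{enumerate}
\end{theorem}

Part (b) shows that the phenomenon does not depend on exact arithmetic. For fixed $R$ and $\sigma$, and depth $O(\log D)$ as in a balanced assembly tree, polynomially many noisy evaluations suffice.

\section{When Intermediate Outputs Are Needed}
\label{sec:lower}

We now show that the factors $R^{CL}$ cannot be removed, and that intermediate outputs can avoid them. The proof is in \S\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Let $\nu>2$. There are $c,C,\epsilon_0>0$, depending only on $\nu$, with the following property. Let $K\ge C$ and $L\in[4\log_2K,\,K/2]$ be integers, and let $R\ge C\log^4K$. Then there are a tree network of depth $L$ with at most $K$ nodes and a prior, satisfying Assumptions~\ref{a:degree}--\ref{a:prior} with $d=3$, for which the statements below hold. Say that an algorithm \emph{fails} if $g(\widehat x)<g^*-\epsilon_0$.
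\begin{enumerate}
\item[(a)] An algorithm that observes only $g$, even knowing the graph and the prior, fails with probability at least $3/4$ in each of two cases: it makes at most $e^{cK}$ evaluations, with suitably chosen errors bounded by $R^{-L/8}$; or it makes at most $\min\{e^{cK},\sigma^2R^{L/4}/25\}$ evaluations with Gaussian noise.
\item[(b)] If every node is observed, with errors bounded by $R^{-L/8}$ or with independent Gaussian noise, some algorithm fails with probability at most $1/4$ after at most $C$ or $C(1+\sigma^2)$ evaluations, respectively.
\item[(c)] If certain nodes are replaced by their prior means, every algorithm that observes only $g$ and makes at most $e^{cK}$ exact evaluations fails with probability at least $3/4$.
\end{enumerate}
\end{theorem}

In the range of Theorem~\ref{thm:lower} we have $K\le2^L$, so $Q^C\le R^{O(L)}$ for fixed $\epsilon$. Take $\epsilon$ to be a small constant and $\sigma=1$, and suppose also that $L\log R\le K$. Then the hardest networks in our class need $R^{\Theta(L)}$ evaluations of the final output. This is also the largest factor that intermediate outputs can save. Part (c) shows that Theorem~\ref{thm:upper} is false without the lower bound on the spectral densities.

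\section{Conclusion}
\label{sec:conclusion}

For bounded-degree networks with private controls and nondegenerate Mat\'ern-type priors with $\nu>2$, exact evaluations of the final output permit global optimization with polynomially many queries. With noise, the exponential cost of hiding the intermediate outputs is governed by the depth.

The results have limitations. First, the exponent $C$ is large. A polynomial saving can be decisive in practice, so Theorem~\ref{thm:upper} is consistent with the gains reported by \citet{astudillo2021}, and it gives no guarantee for expected improvement. Second, we do not bound the time needed to solve the game in Algorithm~\ref{alg:main}, and direct backward induction is exponential in $D$. Third, the lower bound needs $R\ge C\log^4K$, so sharpness for constant $R$ is open. Finally, we do not treat nodes without a private decision variable, or stages in which several outputs share the same controls.

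\begin{thebibliography}{99}
\small
\bibitem[Angluin(1987)]{angluin1987} Angluin, D. (1987). Learning regular sets from queries and counterexamples. \emph{Information and Computation}, 75.
\bibitem[Astudillo and Frazier(2019)]{astudillo2019} Astudillo, R. and Frazier, P.~I. (2019). Bayesian optimization of composite functions. In \emph{ICML}.
\bibitem[Astudillo and Frazier(2021)]{astudillo2021} Astudillo, R. and Frazier, P.~I. (2021). Bayesian optimization of function networks. In \emph{NeurIPS}.
\bibitem[Aza\"is and Wschebor(2009)]{azais2009} Aza\"is, J.-M. and Wschebor, M. (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.
\bibitem[Beier and V\"ocking(2006)]{beier2006} Beier, R. and V\"ocking, B. (2006). Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35.
\bibitem[Brafman and Tennenholtz(2002)]{brafman2002} Brafman, R.~I. and Tennenholtz, M. (2002). R-max: a general polynomial time algorithm for near-optimal reinforcement learning. \emph{JMLR}, 3.
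\bibitem[Bull(2011)]{bull2011} Bull, A.~D. (2011). Convergence rates of efficient global optimization algorithms. \emph{JMLR}, 12.
\bibitem[Chen et~al.(2025)]{chen2025} Chen, F., Jia, Z., Rakhlin, A., and Xie, T. (2025). Outcome-based online reinforcement learning: algorithms and fundamental limits. arXiv:2505.20268.
\bibitem[Finocchio and Schmidt-Hieber(2023)]{finocchio2023} Finocchio, G. and Schmidt-Hieber, J. (2023). Posterior contraction for deep Gaussian process priors. \emph{JMLR}, 24.
\bibitem[Kandasamy et~al.(2015)]{kandasamy2015} Kandasamy, K., Schneider, J., and P\'oczos, B. (2015). High dimensional Bayesian optimisation and bandits via additive models. In \emph{ICML}.
\bibitem[Kearns and Koller(1999)]{kearns1999} Kearns, M. and Koller, D. (1999). Efficient reinforcement learning in factored MDPs. In \emph{IJCAI}.
\bibitem[Kusakawa et~al.(2022)]{kusakawa2022} Kusakawa, S., Takeno, S., Inatsu, Y., Kutsukake, K., Iwazaki, S., Nakano, T., Ujihara, T., Karasuyama, M., and Takeuchi, I. (2022). Bayesian optimization for cascade-type multistage processes. \emph{Neural Computation}, 34.
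\bibitem[Leontief(1947)]{leontief1947} Leontief, W. (1947). A note on the interrelation of subsets of independent variables of a continuous function with continuous first derivatives. \emph{Bulletin of the AMS}, 53.
\bibitem[Li and Scarlett(2024)]{li2024} Li, Z. and Scarlett, J. (2024). Regret bounds for noise-free cascaded kernelized bandits. \emph{TMLR}.
\bibitem[Sauer et~al.(1991)]{sauer1991} Sauer, T., Yorke, J.~A., and Casdagli, M. (1991). Embedology. \emph{Journal of Statistical Physics}, 65.
\bibitem[Schmidt-Hieber(2020)]{schmidt2020} Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics}, 48.
\bibitem[Spielman and Teng(2004)]{spielman2004} Spielman, D.~A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51.
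\bibitem[Sussex et~al.(2023)]{sussex2023} Sussex, S., Makarova, A., and Krause, A. (2023). Model-based causal Bayesian optimization. In \emph{ICLR}.
\bibitem[Takens(1981)]{takens1981} Takens, F. (1981). Detecting strange attractors in turbulence. In \emph{Lecture Notes in Mathematics}, 898. Springer.
\bibitem[Wang et~al.(2016)]{wang2016} Wang, Z., Hutter, F., Zoghi, M., Matheson, D., and de~Freitas, N. (2016). Bayesian optimization in a billion dimensions via random embeddings. \emph{JAIR}, 55.
\bibitem[Ye et~al.(2026)]{ye2026} Ye, R., Goli, S., Ali, M., Buathong, P., and Frazier, P.~I. (2026). Investigating composite modeling in multi-objective Bayesian optimization for scientific design. arXiv:2611.13565.
\bibitem[Zhu et~al.(2019)]{zhu2019} Zhu, L., Liu, Z., and Han, S. (2019). Deep leakage from gradients. In \emph{NeurIPS}.
\end{thebibliography}

\appendix

\section{Auxiliary Results on the Prior}
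\label{app:prelim}

We drop the index $k$ when discussing a single node. Since $R\ge2$ and $Q\ge4$, constant factors can be absorbed into powers of $R$ or $Q$.

Because $\nu>2$, the mean-square derivatives of $\xi$ of order at most two have variance at most $CR$, and their increments between $u$ and $u'$ have variance at most $CR|u-u'|^{c}$. By Kolmogorov's criterion, $f$ has $C^2$ paths, and its $C^2$ norm on any unit cube has $m$-th moment at most $(C_mR)^m$.

Let $\cH$ be the reproducing kernel Hilbert space of $\xi$. Up to a normalizing constant, $\|\phi\|_{\cH}^2=\int|\widehat\phi|^2/S$. For a fixed smooth compactly supported $\psi$, a change of variables gives
\begin{equation}
\label{eq:bump}
\bigl\|\psi\bigl((\cdot-u)/\rho\bigr)\bigr\|_{\cH}\le C_\psi R^{1/2}\rho^{-\nu},\qquad 0<\rho\le1 .
\end{equation}

\begin{lemma}
\label{lem:ball}
Let $u_1,\ldots,u_m$ be distinct points, and let $\rho_i=\min\{1,\min_{j<i}\|u_i-u_j\|\}$. Let $\ell_i\phi=v_i\cdot(\phi(u_i),\nabla\phi(u_i))$, where $v_i\ne0$. For all real $c_i$ and all $t>0$,
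\begin{equation*}
\prob\bigl(|\ell_if-c_i|\le t\text{ for all }i\bigr)\le\prod_{i=1}^m\min\Bigl\{1,\frac{CR^{1/2}t}{|v_i|\rho_i^{\nu}}\Bigr\}.
\end{equation*}
\end{lemma}

\begin{proof}
Multiply an affine function by a cutoff at scale $\rho_i$ to get a function $\phi$, supported within distance $\rho_i/2$ of $u_i$, with $(\phi(u_i),\nabla\phi(u_i))=v_i/|v_i|$. By \eqref{eq:bump}, $\|\phi\|_{\cH}\le CR^{1/2}\rho_i^{-\nu}$. Any functional $\ell=\ell_i-\sum_{j<i}a_j\ell_j$ satisfies $\ell\phi=|v_i|$. The Cauchy--Schwarz inequality gives $|\ell\phi|\le\|\phi\|_{\cH}\operatorname{Var}(\ell\xi)^{1/2}$. So, given the $\ell_jf$ with $j<i$, the Gaussian variable $\ell_if$ has standard deviation at least $cR^{-1/2}|v_i|\rho_i^\nu$. Bound its conditional density and multiply over $i$.
\end{proof}

Put $\theta=1/(2d)$, $q=2d^2$, $p=1/(8\nu)$ and $\langle w\rangle=\max\{1,\|w\|\}$. The next lemma bounds the derivatives of a node from above. It also bounds them from below for most values of the control, uniformly in the other inputs.

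\begin{lemma}
\label{lem:beta}
There is $\beta_k\ge1$, determined by $f_k$, with $\E\beta_k^q\le R^C$, such that for all $w\in\R^{d_k-1}$ and all unit vectors $v\in\R^{d_k}$,
\begin{equation*}
\max_{|\alpha|\le2}\ \max_{z\in[0,1]}|\partial^\alpha f_k(z,w)|\le\beta_k\langle w\rangle^\theta,
\qquad
\int_0^1|v\cdot\nabla f_k(z,w)|^{-p}\,dz\le\bigl(\beta_k\langle w\rangle^\theta\bigr)^q .
\end{equation*}
\end{lemma}

\begin{proof}
Fix a unit lattice cube $W\subset\R^{d_k-1}$ (a single point if $d_k=1$). Let $M_W$ be one plus the $C^2$ norm of $f$ on $[0,1]\times W$. Let $\lambda_t(w,v)$ be the Lebesgue measure of $\{z\in[0,1]:|v\cdot\nabla f(z,w)|\le t\}$, and let $n=\lceil d/p\rceil$.

Apply Lemma~\ref{lem:ball} at $(z_1,w),\ldots,(z_n,w)$ and use $\min\{1,x\}\le x^{4p}$. The $i$-th factor is at most $CRt^{4p}\rho_i^{-1/2}$, and $\int_0^1\rho_i^{-1/2}dz_i\le4n$. Integrating over $z_n,\ldots,z_1$ in turn gives
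\begin{equation*}
\E\,\lambda_t(w,v)^n\le(CRt^{4p})^n .
\end{equation*}

Let $t\le1$. If $(w,v)$ is within $ct/M_W$ of $(w_0,v_0)$, then $\lambda_t(w_0,v_0)\le\lambda_{2t}(w,v)$. Under the uniform probability measure on the product of $W$ and the unit sphere, this neighborhood has mass at least $(ct/M_W)^{2d}$. Since $2d/n\le2p$,
\begin{equation*}
\lambda_t^*:=\sup_{w\in W,\,|v|=1}\lambda_t(w,v)\le(CM_W/t)^{2p}\Bigl(\int\lambda_{2t}^n\Bigr)^{1/n}.
\end{equation*}
By the Cauchy--Schwarz and Jensen inequalities, $\E\lambda_t^*\le R^Ct^{2p}$. Therefore
\begin{equation*}
\Gamma_W:=\sup_{w\in W,\,|v|=1}\int_0^1|v\cdot\nabla f(z,w)|^{-p}dz\le1+\sum_{j\ge0}2^{(j+1)p}\lambda^*_{2^{-j}}
\end{equation*}
has expectation at most $R^C$.

Define $\beta_k^q=\sum_W(\min_{w\in W}\langle w\rangle)^{-d}(M_W^q+\Gamma_W)$. The weights are summable because $d_k-1<d$, so $\E\beta_k^q\le R^C$. Both claimed bounds follow from $\theta q=d$.
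\end{proof}

If every $\beta_k\le B^{1/2}$, then $\cE_0$ holds. Hence $\prob(\cE_0^c)\le DR^CB^{-q/2}\le DR^CB^{-4}$, and we can fix an integer $B$ satisfying \eqref{eq:B}.

Next define, with a maximum over no parents read as $1$,
\begin{equation*}
b_k=\beta_k\Bigl(\max_{j\in J(k)}b_j\Bigr)^\theta,\qquad
A_k=d\,b_k\max_{j\in J(k)}A_j,\qquad A=A_K .
\end{equation*}
By induction, for every $x\in\X$ the input $(z,w)$ of node $k$ satisfies $\beta_k\langle w\rangle^\theta\le b_k$, and $|h_k(x)|\le b_k$. Also, $A$ is the maximum of $\prod_{k\in\pi}db_k$ over directed paths $\pi$ ending at $K$. Let $\partial g/\partial h_k$ denote the derivative of $g$ with respect to an additive perturbation of the output of node $k$.

\begin{lemma}
\label{lem:depth}
\textup{(a)} $\E A\le R^{CL}$. \textup{(b)} $|\partial_i^2g|\le2A^2$ on $\X$ for every $i$. \textup{(c)} Fix the network, a node $k$ and $x_1,\ldots,x_{i_k}$, and draw the remaining coordinates independently and uniformly. Then $|\partial g/\partial h_k|\ge(2A^q)^{-1/p}$ with probability at least $1/2$.
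\end{lemma}

\begin{proof}
(a) Let $n_t(j,k)$ count the directed paths with $t$ edges from $j$ to $k$. Iterating the inequality $\log b_k\le\log\beta_k+\theta\sum_{j\in J(k)}\log b_j$ gives
\begin{equation*}
\prod_{k\in\pi}b_k\le\prod_j\beta_j^{\omega_j},\qquad
\omega_j=\sum_{k\in\pi}\sum_{t\ge0}\theta^tn_t(j,k).
\end{equation*}
At most $d^t$ paths with $t$ edges start at a given node, and at most $d^t$ end there. As $\theta d=1/2$, we get $\omega_j\le2$ and $\sum_j\omega_j\le2L$. Independence and Jensen's inequality give $\E\prod_j\beta_j^{\omega_j}\le\prod_j(\E\beta_j^2)^{\omega_j/2}\le R^{CL}$. Sum over the at most $d^L$ paths $\pi$.

(b) We show by induction that $|\partial_ih_k|\le A_k$ and $|\partial_i^2h_k|\le2A_k^2$. Let $A'=\max_{j\in J(k)}A_j$. The chain rule bounds the first derivative by $db_kA'=A_k$, and the second by $d^2b_kA'^2+2db_kA'^2\le2A_k^2$.

(c) Let $\dot h_j$ be the derivative of $h_j$ with respect to the perturbation. Then $\dot h_k=1$ and $\dot h_K=\partial g/\partial h_k$. For $j>k$, $\dot h_j$ is the inner product of $\nabla f_j(x_{i_j},w)$ with the vector $\dot h_{J(j)}$ padded by zeros. Both $w$ and $\dot h_{J(j)}$ are determined by the coordinates before $i_j$. So, for any parent $j'$ of $j$, Lemma~\ref{lem:beta} gives
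\begin{equation*}
\E\bigl[\,|\dot h_j|^{-p}\bigm|x_1,\ldots,x_{i_j-1}\bigr]\le b_j^q\,|\dot h_{J(j)}|^{-p}\le b_j^q\,|\dot h_{j'}|^{-p}.
\end{equation*}
Applying this along a path from $k$ to $K$ yields $\E|\dot h_K|^{-p}\le A^q$. Markov's inequality finishes the proof.
\end{proof}

The last lemma says that certain overdetermined systems have no approximate solutions. Consider the following properties, each required for all $k$ and all $w,w'\in[-B,B]^{d_k-1}$. Here $\partial_z$ is the derivative in the control.
\begin{enumerate}
\item[(P1)] At most $d-1$ probes $z$ have $|\partial_zf_k(z,w)|<\gamma$. Moreover, $\max_{z\in Z}f_k(z,w)-\min_{z\in Z}f_k(z,w)\ge\gamma$.
\item[(P2)] If $|f_k(z,w)-f_k(z,w')|\le\Delta'$ for at least $2d-1$ probes $z$, then $\|w-w'\|<\Delta$.
\item[(P3)] Let $l$ be an argument of $f_k$ other than the control, and let $|\alpha|,|\alpha'|\in[\gamma,B]$. Suppose that for each $z\in Z$ there is a unit vector $e_z\in\R^2$ with
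\begin{equation*}
|e_z\cdot(\alpha\,\partial_lf_k,\partial_zf_k)(z,w)|\le\tau
\quad\text{and}\quad
|e_z\cdot(\alpha'\partial_lf_k,\partial_zf_k)(z,w')|\le\tau .
\end{equation*}
Then $\|w-w'\|<\Delta'$.
\end{enumerate}

\begin{lemma}
\label{lem:generic}
There is $\gamma\in[Q^{-C},1]$ such that $\prob(\cE_0\text{ holds and (P1) fails})\le B^{-2}$. For each $\Delta\in(0,1/s]$ there are $\Delta'$ and $\tau$, with $(\Delta/Q)^C\le\tau\le\Delta'\le\Delta$, such that the same bound holds for (P2) and for (P3).
\end{lemma}

\begin{proof}
On $\cE_0$, each failure produces a solution $\vartheta$ of a system
\begin{equation*}
|\ell_{i,\vartheta}f_k-c_{i,\vartheta}|\le t,\qquad i=1,\ldots,m,
\end{equation*}
with functionals as in Lemma~\ref{lem:ball} and $\vartheta$ in a deterministic set $\Theta\subset[-B,B]^{m'}$, where $m'<m$. The systems are as follows.
\begin{itemize}
\item First part of (P1): $|\partial_zf_k(z,w)|\le\gamma$ at $d$ given probes. Here $\vartheta=w$, $m=d$ and $m'\le d-1$.
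\item Second part of (P1): $|f_k(z,w)-y|\le\gamma$ at all probes. Here $\vartheta=(w,y)$, $m=4d$ and $m'\le d$.
\item (P2): $|f_k(z,w)-y_z|\le\Delta'$ and $|f_k(z,w')-y_z|\le\Delta'$ at $2d-1$ given probes, with $\|w-w'\|\ge\Delta$. Here $\vartheta=(w,w',(y_z))$, $m=4d-2$ and $m'\le4d-3$.
\item (P3): the displayed inequalities, with $\|w-w'\|\ge\Delta'$. Here $\vartheta$ consists of $w,w',\alpha,\alpha'$ and the angles of the $e_z$, so $m=8d$ and $m'\le6d$.
\end{itemize}
The evaluation points are $\rho$-separated, where $\rho$ is $1/s$ for (P1), $\Delta$ for (P2) and $\Delta'$ for (P3). The coefficient vectors have length at least $v_0$, where $v_0=\gamma$ for (P3) and $v_0=1$ otherwise.

On $\cE_0$ the left sides are $CB^2$-Lipschitz in $\vartheta$. For $t\le1$, choose a $(t/B^2)$-net inside $\Theta$ with at most $(CB^3/t)^{m'}$ points. If the system has a solution, then some net point solves it with $Ct$ in place of $t$. By Lemma~\ref{lem:ball} and a union bound, this has probability at most
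\begin{equation*}
\Bigl(\frac{CB^3}{t}\Bigr)^{m'}\Bigl(\frac{CR^{1/2}t}{v_0\rho^\nu}\Bigr)^m
\le t\,\Bigl(\frac{Q}{v_0\rho}\Bigr)^{C}.
\end{equation*}
There are at most $CD$ systems. Choose $t=\gamma$, then $t=\Delta'$, then $t=\tau$, each polynomially small in $Q$ and the quantities already fixed.
\end{proof}

\section{Proof of Proposition~\ref{prop:sound}}
\label{app:sound}

By Lemma~\ref{lem:depth}(a), a number $\bar A=8R^{CL}/\epsilon$ satisfies $\prob(A>\bar A)\le\epsilon/8$. Let $\cE_1$ be the event that $\cE_0$, (P1)--(P3) and $A\le\bar A$ all hold. Then $\prob(\cE_1^c)\le4B^{-2}+\epsilon/8\le\epsilon/4$. Set
\begin{equation*}
a_0=(2\bar A^q)^{-1/p},\qquad
\delta=\frac{\tau a_0}{32\bar A^2},\qquad
\zeta=\frac{\delta\tau a_0}{64},
\end{equation*}
and let $\cN$ be a $\tau/(4B^2)$-net of the unit circle with at most $CB^2/\tau$ points. These have the stated sizes, and $\delta\le1/s$. Fix a network in $\cE_1$. Since $\zeta\le\Delta/2$, every generated transcript has $|y-g(x)|\le\Delta$.

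\paragraph{Step 1: The downstream network contributes a scalar factor.}
Let $k<K$, let $F_{ij}$ be the fingerprint in its signature, and fix probes $(z,z')$. Put $c=k$ if $k$ has several children, and otherwise let $c$ be its only child. In both cases $j=i_c$, and coordinates $i$ and $j$ affect $g$ only through $h_c$. At each of the $T$ sampled points, therefore,
\begin{equation*}
(\partial_ig,\partial_jg)=aG,\qquad a=\partial g/\partial h_c,\qquad G=(\partial_ih_c,\partial_jh_c).
\end{equation*}
The vector $G$ is the same at all $T$ points, because $h_c$ does not depend on coordinates after $i_c$.

Let $w$ be the input of node $k$, other than its control, under the decisions $x$ of the transcript. If $c=k$, then
\begin{equation}
\label{eq:G1}
G=(\partial_lf_k,\partial_zf_k)(z',w_z),
\end{equation}
where $l$ is the argument that receives $x_{i_k-1}$, and $w_z$ is $w$ with that entry replaced by $z$. If $c\ne k$, then
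\begin{equation}
\label{eq:G2}
G=(\alpha_z\,\partial_lf_c,\partial_zf_c)(z',w_z),\qquad\alpha_z=\partial_zf_k(z,w),
\end{equation}
where $l$ is the argument that receives $h_k$, and $w_z$ is the input of $c$, other than its control, at the sampled points. The $l$-th entry of $w_z$ is $f_k(z,w)$. Its other entries do not depend on coordinate $i$, because $c$ is the only child of $k$. In both cases $w_z$ does not depend on $z'$, and $|G|\le2B^2$.

\paragraph{Step 2: The recorded vector is nearly orthogonal to $G$.}
By Lemma~\ref{lem:depth}(c), given the past, some sampled point has $|a|\ge a_0$ with probability at least $1-2^{-T}$. With probability at least $1-nDs^22^{-T}$ this happens for all transcripts, all nodes $k<K$ and all pairs of probes. Assume that it does. We claim that
\begin{equation}
\label{eq:orth}
|e_{z,z'}\cdot G|\le\tau .
\end{equation}
By Lemma~\ref{lem:depth}(b), each forward difference has error at most $\delta\bar A^2+2\zeta/\delta=\tau a_0/16$. So each estimate is within $\tau a_0/8$ of the corresponding $aG$.

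Let $e$ be the unit vector orthogonal to the longest estimate, and let $a$ be the factor at that point. If $|G|\le\tau/2$, then $|e\cdot G|\le\tau/2$. Otherwise, comparison with a point whose factor is at least $a_0$ in absolute value gives
\begin{equation*}
|a||G|\ge a_0|G|-\tau a_0/4\ge a_0|G|/2 .
\end{equation*}
Then $|e\cdot G|\le\tau a_0/(8|a|)\le\tau/4$. Rounding $e$ to $\cN$ adds at most $\tau/2$, which proves \eqref{eq:orth}.

\paragraph{Step 3: Equal signatures force close inputs.}
Suppose that two transcripts, with decisions $x$ and $x'$, have the same signature at $k$. Write $w'$, $w'_z$ and $\alpha'_z$ for the quantities of Step 1 in the second transcript.

If $c=k$, take $z=0$ and let $z'$ range over $Z$. By \eqref{eq:G1}, \eqref{eq:orth} and (P3) with $\alpha=\alpha'=1$, we get $\|w_0-w_0'\|<\Delta$.

If $c\ne k$, then (P1) gives at least $s-2(d-1)\ge2d-1$ probes $z$ with $|\alpha_z|,|\alpha_z'|\ge\gamma$. For each of them, \eqref{eq:G2}, \eqref{eq:orth} and (P3) at node $c$ give $\|w_z-w_z'\|<\Delta'$. In particular $|f_k(z,w)-f_k(z,w')|<\Delta'$. Now (P2) gives $\|w-w'\|<\Delta$.

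In both cases $\|h_{J(k)}(x)-h_{J(k)}(x')\|<\Delta$. Since also $x_{I(k)}=x'_{I(k)}$, we conclude that $|h_k(x)-h_k(x')|\le\Lambda\Delta$. \qed

\section{Proof of Proposition~\ref{prop:search}}
\label{app:search}

Each archived transcript contains an assignment of values to at most $r$ positions that no earlier one contains. There are at most $(2D^2N+1)^r$ such assignments, which proves the first claim.

For the second, consider the game in the last round. We exhibit a strategy that guarantees a payoff of at least $y_K^*-2\Lambda^2\Delta$. It uses the true network and the plan. This is legitimate because it serves only to bound the value of the game.

Once the signature of a node $j<K$ has been filled in, find the first archived transcript with that signature. Let $\widetilde y_j$ be the true output of node $j$ under the decisions of that transcript. The strategy is as follows.
\begin{itemize}
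\item At a coordinate $i$ that is not a control, play the grid point nearest to $x_i^*$.
\item At the control of node $k$, the signatures of its parents are already complete. Put $\widetilde w=(x_{I(k)\setminus\{i_k\}},\widetilde y_{J(k)})$, find $z\in[0,1]$ with $f_k(z,\widetilde w)=y_k^*$, and play the grid point nearest to $z$.
\end{itemize}
If a required archived transcript or a required $z$ does not exist, play arbitrarily.

An unfamiliar outcome pays $+\infty$, so suppose that the outcome is familiar. A signature has at most $d+1$ entries, so every $\widetilde y_j$ with $j<K$ is defined. Set $\widetilde y_K=y$. We show by induction on $k$ that the required $z$ exists and that
\begin{equation}
\label{eq:track}
|\widetilde y_k-y_k^*|\le2\Lambda^2\Delta .
\end{equation}
By the induction hypothesis, $\|\widetilde w-w_k^*\|\le2\Lambda^2\Delta$. Hence $f_k(\cdot,\widetilde w)$ and $f_k(\cdot,w_k^*)$ differ by at most $2\Lambda^3\Delta\le\eta$. The definition of an $\eta$-plan and the intermediate value theorem now provide $z$.

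The signatures of $k$ and its parents occupy at most $r$ positions. So one archived transcript, with decisions $x'$, shares all of them. Then $x'_{I(k)}=x_{I(k)}$, and soundness gives $|h_j(x')-\widetilde y_j|\le\Lambda\Delta$ for $j\in J(k)$. The input of node $k$ under $x'$ is thus within $\Lambda\Delta$ of $(z,\widetilde w)$, and
\begin{equation*}
|h_k(x')-y_k^*|\le\Lambda^2\Delta .
\end{equation*}
Soundness also gives $|\widetilde y_k-h_k(x')|\le\Lambda\Delta$, including when $k=K$. This proves \eqref{eq:track}.

The maximin strategy used by the algorithm guarantees at least the same payoff against every sequence of responses, including the real one. The last transcript is familiar, so its final entry satisfies $y\ge y_K^*-2\Lambda^2\Delta$. Hence $g(\widehat x)\ge y-\Delta\ge y_K^*-\eta$. \qed

\section{Proof of Proposition~\ref{prop:slack}}
\label{app:slack}

We shrink the range of each node slightly, in a way that barely changes its law. The optimal value can then only decrease, while its distribution hardly moves. So the decrease is usually small.

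Let $\cE$ be the event that $\cE_0$ and (P1) hold, so that $\prob(\cE^c)\le2B^{-2}$. Let $\kappa=\gamma/s$.

\paragraph{Step 1: Shrinking a node.}
Let $f^\circ(w)=s^{-1}\sum_{z\in Z}f(z,w)$, regarded also as a function of $(z,w)$. On $\cE$, the second part of (P1) gives
\begin{equation*}
\underline f(w)+\kappa\le f^\circ(w)\le\overline f(w)-\kappa,\qquad w\in[-B,B]^{d_k-1}.
\end{equation*}
Let $\rho=1/\lceil4\Lambda/\kappa\rceil$. Fix a smooth $\psi\ge0$, supported in $[-1,1]^{d_k}$, whose integer translates sum to one. For $u\in\rho\mathbb{Z}^{d_k}\cap U_k$ put $\phi_u=\psi((\cdot-u)/\rho)$. These functions sum to one on $U_k$, and there are at most $Q^C$ of them. For $t\in(0,\epsilon]$ define
\begin{equation*}
Pf=\sum_u(f-f^\circ)(u)\,\phi_u,\qquad\widetilde f=f-tPf,\qquad\eta=t\kappa/2 .
\end{equation*}
On $\cE$, the function $f-f^\circ$ is $2\Lambda$-Lipschitz on $U_k$, so it differs there from $Pf$ by at most $2\Lambda\rho\le\kappa/2$. Thus $\widetilde f$ is within $\eta$ of $(1-t)f+tf^\circ$, and
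\begin{equation}
\label{eq:shrink}
\underline f(w)+\eta\le\widetilde f(z,w)\le\overline f(w)-\eta,\qquad(z,w)\in U_k .
\end{equation}

Let $\widetilde g^*$ be the optimal value of the network with nodes $\widetilde f_k$. On $\cE$, \eqref{eq:shrink} shows that all outputs of this network lie in $[-B,B]$. It also shows that a maximizer, together with its node outputs, is an $\eta$-plan for the original network with value $\widetilde g^*$. The outputs in any $\eta$-plan can be realized exactly in the original network, by choosing each private control with the intermediate value theorem. Hence $\widetilde g^*\le g^*$ on $\cE$.

\paragraph{Step 2: The law barely changes.}
The linear map $P$ evaluates $f$ at no more than $Q^C$ points. Let $\cH_0\subset\cH$ be spanned by the $\phi_u$ and by the covariance sections $\operatorname{Cov}(\xi(v),\xi(\cdot))$ at those points $v$. Let $e_1,\ldots,e_n$ be an orthonormal basis of $\cH_0$, so that $n\le Q^C$. We can write
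\begin{equation*}
\xi=\sum_{j=1}^n\Xi_je_j+\xi^\perp,
\end{equation*}
where $\Xi\sim N(0,I_n)$, and $\xi^\perp$ is independent of $\Xi$ and vanishes at the evaluation points. Therefore $\widetilde f$ is obtained from $f$ by replacing $\Xi$ with $(I-tM)\Xi-tb$. Here $b$ holds the coordinates of $P\mu$, and the columns of $M$ hold those of the $Pe_j$.

We have $\sup|\mu|\le R$ and $\sup|e_j|\le\operatorname{Var}(\xi(0))^{1/2}\le CR^{1/2}$. With \eqref{eq:bump}, this shows that $|b|$ and the operator norm of $M$ are at most $Q^C$. The singular values $\lambda_j$ of $I-tM$ thus lie within $tQ^C$ of $1$. When $tQ^C\le1/2$, the Kullback--Leibler divergence of the new Gaussian vector from $\Xi$ is
\begin{equation*}
\tfrac12t^2|b|^2+\tfrac12\sum_{j=1}^n\bigl(\lambda_j^2-1-2\log\lambda_j\bigr)\le t^2Q^C .
\end{equation*}
Sum over the independent nodes and apply Pinsker's inequality. For a suitable $t=Q^{-C}$, the laws of $(f_k)_k$ and $(\widetilde f_k)_k$ are within $B^{-2}$ in total variation. So are the laws of $g^*$ and $\widetilde g^*$. With this $t$, we have $Q^{-C}\le\eta\le\epsilon/2$.

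\paragraph{Step 3: The loss is small.}
Let $\chi$ be the projection of $\R$ onto $[-B,B]$, and let $Y=\chi(g^*)-\chi(\widetilde g^*)$. Step 2 gives $\E Y\le2/B$. On $\cE$ we have $Y=g^*-\widetilde g^*\ge0$, and always $Y\ge-2B$. Hence
\begin{equation*}
\E[Y1_{\cE}]\le2/B+2B\,\prob(\cE^c)\le6/B .
\end{equation*}
By Markov's inequality and \eqref{eq:B}, the probability that $\cE$ fails or $Y>\epsilon/2$ is at most $2B^{-2}+12/(\epsilon B)\le\epsilon/8$. Otherwise, the plan of Step 1 has value at least $g^*-\epsilon/2$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

(a) Take $\eta$ from Proposition~\ref{prop:slack}, and let $\Delta=1/\lceil2\Lambda^3/\eta\rceil$. Then $Q^{-C}\le\Delta\le1/s$. Take $\delta$, $\cN$ and $\zeta$ from Proposition~\ref{prop:sound}, so that $N\le Q^C$ and $\zeta\ge Q^{-C}R^{-CL}$.

By Proposition~\ref{prop:search}, the number of transcripts is at most a number $n\le Q^C$ that does not depend on $T$. Set $T=\lceil\log_2(8nDs^2/\epsilon)\rceil$. The number of evaluations is at most $n'=n(3Ts^2D^2+1)\le Q^C$.

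Except with probability $\epsilon/4+\epsilon/8+\epsilon/8=\epsilon/2$, the event $\cE_1$ holds, the transcripts are sound, and some $\eta$-plan has value at least $g^*-\epsilon/2$. Proposition~\ref{prop:search} then gives $g(\widehat x)\ge g^*-\epsilon/2-\eta\ge g^*-\epsilon$.

(b) Replace each evaluation by the average of $1+\lceil2\sigma^2\zeta^{-2}\log(4n'/\epsilon)\rceil$ repetitions. Each averaged error exceeds $\zeta$ in absolute value with probability at most $\epsilon/(2n')$. So, except with probability $\epsilon/2$, the run agrees with one whose errors are truncated to $[-\zeta,\zeta]$. By the proof of (a), that run fails with probability at most $\epsilon/2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\paragraph{The network.}
Let $m=2^l$ be the largest power of two not exceeding $K/4$, and let $H=L-l-1\ge3L/4$. The network has $m$ source nodes, which feed a complete binary tree of $m-1$ averaging nodes. The output of this tree feeds a chain of $H$ nodes. Each node reads one private coordinate. There are at most $K$ nodes, and the depth is $L$.

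Source $i$ computes $\xi_i(x_i)$, where $\xi_i$ is centered with spectral density $(1+\omega^2)^{-\nu-1/2}$. Define $\epsilon_0>0$ by $\E\max_{[0,1]}\xi_i=6\epsilon_0$. Every other node has spectral density $R^{-1}(1+|\omega|^2)^{-\nu-d_k/2}$, and its mean is as follows.
\begin{itemize}
\item An averaging node with parent outputs $y,y'$ has mean $(\chi(y)+\chi(y'))/2$. Here $\chi$ is smooth, $\chi(y)=y$ for $|y|\le R/2$, and $|\chi|,|\chi'|,|\chi''|\le R$.
\item A chain node with parent output $y$ has mean $\psi(y)$. Here $\psi$ is a fixed smooth nondecreasing function, equal to $0$ for $y\le2\epsilon_0$ and to $5\epsilon_0$ for $y\ge4\epsilon_0$.
\end{itemize}
For $C$ large, Assumptions~\ref{a:degree}--\ref{a:prior} hold with $d=3$, and $\lambda=R^{-1/4}$ satisfies $\lambda\le l\lambda\le\epsilon_0/2$.

Let $\cE$ be the event that the following three conditions hold.
\begin{enumerate}
\item[(i)] At each node other than a source, $\xi_k$ and its first partial derivatives are bounded by $\lambda$ on $[-R,R]^{d_k}$.
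\item[(ii)] Each source is bounded by $R/4$ on $[0,1]$.
\item[(iii)] $m^{-1}\sum_{i\le m}\max_{[0,1]}\xi_i\ge5\epsilon_0$.
\end{enumerate}
By Borell's inequality and a union bound over nodes and unit cubes, (i) or (ii) fails with probability at most $C'KR^3\exp(-cR^{1/2})$, where $C'$ depends only on $\nu$. By Chebyshev's inequality, (iii) fails with probability $O(1/m)$. So $\prob(\cE)\ge9/10$ for $C$ large.

Let $\bar\xi(x)=m^{-1}\sum_{i\le m}\xi_i(x_i)$. On $\cE$, the output of the tree is within $l\lambda\le\epsilon_0/2$ of $\bar\xi(x)$, and $g\le5\epsilon_0+\lambda$ everywhere. Following the chain, we get
\begin{equation}
\label{eq:hot}
\bar\xi(x)\ge\tfrac92\epsilon_0\ \Longrightarrow\ g(x)\ge5\epsilon_0-\lambda\ge g^*-\epsilon_0 .
\end{equation}
By (iii), such a point exists.

Call $x$ \emph{low} if $\bar\xi(x)\le\epsilon_0$. On $\cE$, at a low point the mean of every chain node vanishes at its input. So $|g(x)|\le\lambda$, and returning $x$ is a failure. Let $g_0(x)$ be the output of the chain when the output of the tree is replaced by $0$. This function is independent of the sources. At a low point, each chain node contracts the difference between the two computations by a factor of at most $\lambda$. Since $L\ge16$ for $C$ large,
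\begin{equation}
\label{eq:low}
|g(x)-g_0(x)|\le R\lambda^H\le R^{-L/8}\qquad\text{on $\cE$, for low $x$.}
\end{equation}

\paragraph{Part (a).}
Consider a reference run of the algorithm with $n$ evaluations of $g_0$ in place of $g$. Its queries and its output are independent of the sources. For fixed $x$, $\bar\xi(x)$ is centered Gaussian with variance $O(1/m)$, and $m>K/8$. So, if $n\le e^{cK}$ with $c$ small and $K\ge C$, all $n+1$ points of the reference run are low with probability at least $19/20$.

For bounded errors, let the oracle return $g_0(x)$ when $\cE$ holds and $x$ is low, and $g(x)$ otherwise. This is permitted by \eqref{eq:low}. The real run equals the reference run whenever $\cE$ holds and all reference points are low. The failure probability is therefore at least $9/10-1/20>3/4$.

For Gaussian noise, fix a network in $\cE$. Let $g_1$ equal $g$ at low points and $g_0$ elsewhere. The event that all $n+1$ points are low has the same probability in runs on $g$ and on $g_1$. By \eqref{eq:low} and the chain rule for Kullback--Leibler divergence, the noisy runs on $g_1$ and $g_0$ have divergence at most $nR^{-L/4}/(2\sigma^2)\le1/50$. By Pinsker's inequality they are within $1/10$ in total variation. Averaging over networks, the failure probability is at least $9/10-1/20-1/10=3/4$.

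\paragraph{Part (b).}
Choose a finite set $V\subset[0,1]$, depending only on $\nu$, with $\E\max_V\xi_i\ge\frac{11}{2}\epsilon_0$. Evaluate the network at $(t,\ldots,t)$ for each $t\in V$. For each source $i$, let $\widehat x_i$ be the $t$ with the largest observed output at that source. Set the other coordinates to zero.

With errors bounded by $R^{-L/8}\le\epsilon_0/4$, we have $\xi_i(\widehat x_i)\ge\max_V\xi_i-\epsilon_0/2$. With Gaussian noise, average $O(1+\sigma^2)$ repetitions, enough to make the expected largest absolute error over $V$ at most $\epsilon_0/4$. Then the variables $\xi_i(\widehat x_i)$ are independent, with mean at least $5\epsilon_0$ and bounded variance. In either case, Chebyshev's inequality gives $\bar\xi(\widehat x)\ge\frac92\epsilon_0$ with probability at least $19/20$. By \eqref{eq:hot}, the failure probability is at most $1/10+1/20<1/4$.

\paragraph{Part (c).}
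Replace the chain nodes by their means. On $\cE$ we then have $g^*=5\epsilon_0$, and $g=g_0=0$ at all low points. The argument for bounded errors in part (a) now applies with no error. \qed

\end{document}
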